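\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Npos}{\mathbb{N}_{>0}}
\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\DWP}{\mathsf{DirFixWP}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\wid}{\mathsf{wd}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Window Parity Games under Partial Observation:\\ The Price of an Unknown Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
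\maketitle

\begin{abstract}
Window parity objectives add a time bound to parity games. Often a controller can meet such a bound only if its environment meets one too, and the bound of the environment is not known. We study \emph{time-adaptive} controllers: a single strategy, with unrestricted memory, that for every $\mu$ ensures windows of size $f(\mu)$ on all plays where the environment keeps windows of size $\mu$. The assumption and the guarantee are positive Boolean combinations of fixed window parity or parity-response objectives, and the controller has partial observation of a finite game graph.

We determine how fast $f$ may have to grow. If any function $f$ is achievable, then $\mu\cdot 2^{O(\sqrt{\log\mu})}$ is achievable. Conversely, for every $c$ there is a game in which a controller that is told $\mu$ achieves $2\mu+2$, time-adaptive controllers exist, and each of them exceeds $\mu\cdot 2^{c\sqrt{\log\mu}}$ for infinitely many $\mu$. We also prove that the existence of a time-adaptive controller is undecidable. Both lower bounds use partial observation, one direct objective as the assumption, and a disjunction of two direct objectives as the guarantee. Under perfect information, the overhead over $\mu$ is at most polylogarithmic. Our construction also shows that perfect-information games with $\omega BS$-regular winning conditions are undecidable.
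\end{abstract}

\section{Introduction}\label{sec:intro}

\para{Games on graphs.}
Controller synthesis is commonly phrased as a game on a finite graph between a controller \Pone{} and an environment \Ptwo. A parity objective says that good events keep happening, but it sets no limit on how long one waits for them. Finitary parity games~\cite{CHH09} and window mean-payoff games~\cite{CDRR15} were introduced to supply such limits. Bruy\`ere, Hautem and Randour~\cite{BHR16} joined these two lines of work. They defined \emph{window parity} (WP) objectives, compared them with \emph{parity-response} (PR) objectives, and solved both kinds of games in one and several dimensions. One of their findings is a threshold property: if \Pone{} can ensure some window size, then he can ensure one that depends only on the size of the game.

\para{Time bounds that depend on the environment.}
The same paper gives a three-vertex game in which \Pone{} wins for parity and loses for every window objective, because \Ptwo{} may linger in a loop. This situation is common. A server cannot answer in bounded time if the disk that it relies on may be arbitrarily slow. What one can ask for is conditional: if the environment keeps windows of size $\mu$, then the controller keeps windows of size $f(\mu)$.

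For given values of $\mu$ and $f(\mu)$ this is an $\omega$-regular objective. The designer, however, may not know $\mu$, and may want one controller that is fast in fast environments and still correct in slow ones. Such a controller must satisfy the implications for all $\mu$ at once. Unknown bounds are classical in distributed computing~\cite{DLS88}, from which we borrow the word \emph{time-adaptive}~\cite{AAT97}. As in that setting, we do not assume that the controller sees the whole state.

The two basic questions of~\cite{BHR16} now take a new form. Is there a threshold \emph{function}, achievable whenever some function is? Can one decide whether a controller exists?

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
 & sufficient $f(\mu)$ & necessary $f(\mu)$ & existence problem\\
\hline\hline
partial observation & $\mu\cdot 2^{O(\sqrt{\log\mu})}$ & $\mu\cdot 2^{\Omega(\sqrt{\log\mu})}$ & undecidable\\
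\hline
perfect information & $\mu\cdot(\log\mu)^{O(1)}$ & $\Omega(\mu)$ (trivial) & not settled here\\
\hline
\end{tabular}
\caption{Time-adaptive controllers. ``Sufficient'' holds in every game that has such a controller, with constants that depend on the game. ``Necessary'' holds in some such game, for infinitely many~$\mu$.}
\label{tab:overview}
\end{table}

\para{Our contributions.}
We answer both questions for games with partial observation. Table~\ref{tab:overview} gives a summary. Throughout, controllers are deterministic and may use infinite memory.
\begin{enumerate}
\item \textbf{There is a threshold function.} Let the assumption and the guarantee be positive Boolean combinations of fixed WP and PR objectives, direct or prefix-independent. Every time-adaptive controller, however slow, can be replaced by one with $f(\mu)=\mu\cdot 2^{O(\sqrt{\log\mu})}$. Under perfect information, $\mu\cdot(\log\mu)^{O(1)}$ suffices (Theorem~\ref{thm:upper}). The same holds for Prompt-LTL formulas (Remark~\ref{rem:prompt}).
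\item \textbf{Under partial observation, this rate is optimal.} For every $c$ there is a game that has time-adaptive controllers, and in which all of them need $f(\mu)>\mu\cdot 2^{c\sqrt{\log\mu}}$ for infinitely many $\mu$ (Theorem~\ref{thm:lower}).
\item \textbf{Under partial observation, the existence of a time-adaptive controller is undecidable} (Theorem~\ref{thm:lower}).
\item \textbf{Perfect-information games with $\omega BS$-regular winning conditions are undecidable} (Theorem~\ref{thm:bs}). These are the conditions recognized by the nondeterministic counter automata of Boja\'nczyk and Colcombet~\cite{BC17}, whose emptiness problem is decidable.
\end{enumerate}
Items 2 and 3 use three dimensions and the priorities $0$ and $1$. The assumption is one direct objective, and the guarantee is a disjunction of two direct objectives.

\para{Comparison.}
In every game that we construct for Items 2 and 3, a controller that is told $\mu$ achieves the window size $2\mu+2$. Both the overhead and the undecidability therefore come from not knowing $\mu$.

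The rate $2^{\sqrt{\log\mu}}$ has the following explanation. A time-adaptive controller plays on many time scales at once, and under partial observation each scale can carry a constant amount of independent information. With $k$ scales there are $2^{\Theta(k)}$ configurations, so the next scale may have to be $2^{\Theta(k)}$ times longer than scale $k$. Scale $k$ then has length $\mu=2^{\Theta(k^2)}$, and the ratio to the next scale is $2^{\Theta(\sqrt{\log\mu})}$.

We prove no corresponding lower bound for purely conjunctive guarantees or for purely prefix-independent objectives.

\para{Other related work.}
Optimal time bounds without assumptions on the environment are studied in~\cite{WZ17}, and window mean-payoff objectives under partial observation in~\cite{HPR18}. Alur, Attiya and Taubenfeld~\cite{AAT97} showed that an unknown bound costs a slowly growing but unbounded factor for one specific task, shared-memory consensus. Our bounds concern the worst case over all finite games with one controller.

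The pattern ``for every bound on the assumption there is a bound on the guarantee'' was introduced for model checking by Kupferman, Piterman and Vardi~\cite{KPV09}. The closest earlier work is that of Jacobs, Tentrup and Zimmermann~\cite{JTZ18}, who study it for synthesis. They give a semi-decision procedure for finite-state implementations in asynchronous architectures, show that infinite memory may be needed, and leave decidability for a single process open. Our undecidability result concerns unrestricted strategies, so it does not answer their finite-state question. In games for regular cost functions~\cite{CL10}, the strategy may depend on the bound.

Boja\'nczyk~\cite{Boj14} proved that perfect-information games with winning conditions in weak MSO+U are decidable, and conjectured that his methods extend to $\omega B$- and $\omega S$-regular conditions. Full MSO+U is undecidable~\cite{BPT16}. We know of no earlier undecidability proof for $\omega BS$-regular games.

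We use several known ideas. Ticks are the alternating colors of~\cite{KPV09}. Numbers of different orders of magnitude encode discrete structure in~\cite{BCC14,BPT16}. Matching consecutive configurations of a faulty machine by their timing is a technique from real-time logics~\cite{OW06}. The fact that a lossy computation in bounded space is eventually perfect is used by Mayr~\cite{May03}.

\para{Outline.}
Section~\ref{sec:prelim} recalls games and window objectives. Section~\ref{sec:contracts} defines time-adaptive controllers. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound and the undecidability results.

\section{Preliminaries}\label{sec:prelim}

We write $\Npos$ for the set of positive integers. Logarithms are in base $2$.

\para{Game structures.}
We use the usual model of partial observation~\cite{CDHR07}. A \emph{game structure} is a tuple $G=(V,v_0,A,E,O,\obs)$. Here $V$, $A$ and $O$ are finite nonempty sets of vertices, actions and observations, $v_0\in V$ is the initial vertex, and $\obs\colon V\to O$. The relation $E\subseteq V\times A\times V$ gives at least one successor for every vertex and action. In each step, \Pone{} picks an action and \Ptwo{} picks a successor.

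A \emph{play} is a sequence $\pi=v_0a_0v_1a_1\ldots$ with $(v_t,a_t,v_{t+1})\in E$ for all $t$. Let $\Sigma=A\times O$. The \emph{trace} of $\pi$ is the word $(a_0,\obs(v_1))(a_1,\obs(v_2))\ldots\in\Sigma^\omega$. We say that $G$ has \emph{perfect information} if $\obs$ is injective. In that case, each word is the trace of at most one play. The turn-based games of~\cite{BHR16} can be presented in this way.

\para{Strategies.}
A \emph{strategy} of \Pone, or \emph{controller}, is a function $\sigma\colon\Sigma^*\to A$. A finite or infinite word over $\Sigma$ is \emph{consistent} with $\sigma$ if $a=\sigma(u)$ for each of its prefixes $u(a,o)$. This definition applies to all words, whether or not they are traces. A play is consistent with $\sigma$ if its trace is.

\para{Window parity and parity-response objectives.}
Let $p\colon V\to\mathbb{N}$ be a priority function, and write $c\preceq c'$ if $c$ is even and $c\le c'$. The \emph{delays} at position $j$ of a play are
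\begin{align*}
\delta_{\sf PR}(j)&=\min\{l\ge 0\mid p(v_{j+l})\preceq p(v_j)\},\\
\delta_{\sf WP}(j)&=\min\{l\ge 0\mid p(v_{j+l})\preceq p(v_{j+k})\text{ for all }0\le k\le l\},
\end{align*}
where $\min\emptyset=\infty$. Let ${\sf X}\in\{{\sf WP},{\sf PR}\}$ and $\lambda\in\Npos$. As in~\cite{BHR16}, the \emph{direct} objective ${\sf DirFixX}(\lambda,p)$ is the set of plays with $\delta_{\sf X}(j)<\lambda$ for all $j$. The \emph{prefix-independent} objective ${\sf FixX}(\lambda,p)$ requires this for all but finitely many $j$.

\para{Regular languages.}
We use two classical facts due to B\"uchi; see~\cite{Tho97}. First, the languages of infinite words definable in monadic second-order logic (MSO) are exactly the $\omega$-regular ones. Second, for every $\omega$-regular $L\subseteq\Lambda^\omega$ there is a morphism $\eta$ from $\Lambda^*$ to a finite monoid that \emph{respects} $L$. This means that, for all nonempty words $u_i,u_i'$ with $\eta(u_i)=\eta(u'_i)$,
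\[
u_1u_2\cdots\in L\iff u'_1u'_2\cdots\in L .
\]
To obtain $\eta$, take a B\"uchi automaton for $L$. For each pair of states, record whether the word labels a path between them, and whether some such path visits an accepting state. By taking products, one morphism can respect finitely many languages at once.

\section{Adding an unknown time bound to window games}\label{sec:contracts}

\para{Contracts and time-adaptive controllers.}
A \emph{window formula} $\varphi$ is a positive Boolean combination of atoms ${\sf DirFixX}(\cdot,p)$ and ${\sf FixX}(\cdot,p)$. Different atoms may use different priority functions. We write $\varphi(\lambda)$ for the set of plays obtained by substituting $\lambda$ in every atom. This set grows with $\lambda$.

\begin{definition}\label{def:adaptive}
A \emph{contract} is a pair $(\alpha,\gamma)$ of window formulas, called the \emph{assumption} and the \emph{guarantee}. Given $f\colon\Npos\to\Npos$, a controller $\sigma$ is \emph{$f$-adaptive} if
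\[
\pi\in\alpha(\mu)\implies\pi\in\gamma(f(\mu))
\]
for every $\mu\in\Npos$ and every play $\pi$ consistent with $\sigma$. It is \emph{time-adaptive} if it is $f$-adaptive for some $f$.
\end{definition}

\begin{example}
The three-vertex game of~\cite{BHR16} is a cycle $v_0v_1v_2$ on which $p$ takes the values $1,2,0$, with a self-loop on $v_1$ that \Ptwo{} controls. No window size can be ensured for $p$. Let $p_0$ be $1$ on $v_1$ and $0$ elsewhere, and take $\alpha=\DWP(\cdot,p_0)$ and $\gamma=\DWP(\cdot,p)$. A play in $\alpha(\mu)$ has at most $\mu-1$ consecutive occurrences of $v_1$. Hence every controller is $f$-adaptive for $f(\mu)=\mu+1$, and no smaller value works for $\mu\ge2$.\hfill$\triangleleft$
\end{example}

\para{Measuring time by ticks.}
Let $S\subseteq\Npos$ be a set of times, called \emph{ticks}. It is \emph{$n$-sparse} if any two of its elements differ by at least $n$. It is \emph{$n$-dense} if it meets every set of $n$ consecutive positive integers. We define a set of plays $\varphi[S]$ in the same way as $\varphi(\lambda)$, replacing each test $\delta(j)<\lambda$ by the test
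\[
\text{``at most one } t\in S \text{ satisfies } j<t\le j+\delta(j)\text{''}.
\]
The next lemma is the alternating-color technique of~\cite{KPV09}, stated for windows.

\begin{lemma}\label{lem:ticks}
Let $\varphi$ be a window formula.
\begin{enumerate}
\item The relation $\pi\in\varphi[S]$ is definable in MSO.
\item If $S'\subseteq S$, then $\varphi[S]\subseteq\varphi[S']$.
\item If $S$ is $n$-sparse, then $\varphi(n)\subseteq\varphi[S]$.
\item If $S$ is $n$-dense, then $\varphi[S]\subseteq\varphi(2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two items follow from the definitions. An interval of fewer than $n$ integers contains at most one element of an $n$-sparse set. An interval of at least $2n$ positive integers contains two elements of an $n$-dense set. This proves the last two items for atoms, and inclusions are preserved by positive Boolean combinations.
\end{proof}

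\section{Upper bounds}\label{sec:upper}

\para{Overview.}
The following theorem is the threshold property for unknown time bounds.

\begin{theorem}\label{thm:upper}
Let $G$ be a game structure and $(\alpha,\gamma)$ be a contract for which a time-adaptive controller exists.
\begin{enumerate}
\item There is a $g$-adaptive controller with $g(\mu)=\mu\cdot 2^{O(\sqrt{\log\mu})}$.
\item If $G$ has perfect information, there is a $g$-adaptive controller with $g(\mu)=\mu\cdot(\log\mu)^{O(1)}$.
\end{enumerate}
The hidden constants depend only on $G$ and the contract.
\end{theorem}

The new controller runs the given one on an imaginary trace. Both the real trace and the imaginary one are cut into nested blocks, with one level of nesting per time scale. The imaginary blocks are as long as the given controller needs, and the real blocks are short. We make corresponding blocks indistinguishable for the contract at every scale.

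\para{Blocks and types.}
A \emph{$0$-block} is a letter of $\Sigma$. An \emph{$(i+1)$-block} is a nonempty finite sequence of $i$-blocks, called its \emph{children}. A block spells a word over $\Sigma$, and its \emph{length} is the length of that word. The \emph{sub-blocks} of a block are the block itself, its children, their children, and so on.

A \emph{scaffold} is a sequence $\bar b=(b_1,b_2,\ldots)$ in which $b_i$ is an $i$-block. It spells an infinite word $w(\bar b)$. For $k\ge1$, let $S_k(\bar b)$ be the set of all $t$ such that the $t$-th letter of $w(\bar b)$ ends a $k$-block that is a sub-block of some $b_i$. The scaffold is \emph{$k$-bad} if some play with trace $w(\bar b)$ belongs to
\[
\alpha[S_k(\bar b)]\setminus\gamma[S_{k+1}(\bar b)].
\]

\begin{lemma}\label{lem:types}
There are an integer $m\ge2$, finite monoids $M_0,M_1,\ldots$, and a \emph{type} $\tp(b)\in M_i$ for each $i$-block $b$, with the following properties.
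\begin{enumerate}
\item For each $i$, the type of an $(i+1)$-block with children $b_1,\ldots,b_r$ is a function of the product $\tp(b_1)\cdots\tp(b_r)$.
\item If two scaffolds $\bar b$ and $\bar c$ satisfy $\tp(b_i)=\tp(c_i)$ for all $i$, then they are $k$-bad for the same values of $k$.
\item $|M_i|\le m^{i+1}$. If $G$ has perfect information, one can instead have $|M_i|\le(i+2)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\flat$ and $\sharp$ be new letters. A word over $\Sigma\cup\{\flat,\sharp\}$ with infinitely many letters from $\Sigma$ encodes a triple $(w,S,S')$. The word $w$ is obtained by erasing the new letters. We put $t\in S$ if a $\flat$ occurs between the $t$-th and the $(t+1)$-th letter of $w$, and we define $S'$ from $\sharp$ in the same way.

\emph{General case.} Let $L$ be the set of encodings of triples $(w,S,S')$ such that some play with trace $w$ lies in $\alpha[S]\setminus\gamma[S']$. By Lemma~\ref{lem:ticks}, $L$ is $\omega$-regular. Let $\eta$ be a morphism that respects $L$, let $M$ be its finite target monoid, and let $m=\max(2,|M|)$.

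For a block $b$ and $k\ge1$, let $b^{(k)}$ be the word spelled by $b$, with $\flat$ inserted after each sub-block of level $k$, and $\sharp$ inserted after each sub-block of level $k+1$. Where both are inserted, $\flat$ comes first. Define
\[
\tp(b)=\bigl(\eta(b^{(k)})\bigr)_{k\ge1}.
\]
If $b$ is an $i$-block and $k>i$, nothing is inserted. Hence $\tp(b)$ lies in the set $M_i$ of sequences over $M$ that are constant from index $i+1$ on. This set is a monoid under the componentwise product, and it has at most $m^{i+1}$ elements.

If $b$ is an $(i+1)$-block with children $b_1,\ldots,b_r$, then $b^{(k)}=b_1^{(k)}\cdots b_r^{(k)}e$. Here $e$ is $\flat$ for $k=i+1$, is $\sharp$ for $k=i$, and is empty otherwise. This proves Item~1. A scaffold $\bar b$ is $k$-bad exactly when $b_1^{(k)}b_2^{(k)}\cdots\in L$, which proves Item~2.

\emph{Perfect information.} We now use only $\flat$. For $\varphi\in\{\alpha,\gamma\}$, let $L_\varphi$ be the set of encodings of pairs $(w,S)$ such that $w$ is the trace of a play in $\varphi[S]$. By Lemma~\ref{lem:ticks}, both languages are $\omega$-regular and closed under erasing any set of occurrences of $\flat$. Let $\eta$ respect both, with target monoid $M$, and let $m=\max(2,|M|)$. Put
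\[
Z(u)=\{\eta(u')\mid u' \text{ is obtained from } u \text{ by erasing zero or more occurrences of }\flat\}.
\]
Then $Z$ is a morphism to the monoid of subsets of $M$.

Suppose that the words $u_i$ and $x_i$ each contain a letter of $\Sigma$, that $Z(u_i)=Z(x_i)$ for all $i$, and that $u_1u_2\cdots\in L_\varphi$. Since $\eta(x_i)\in Z(u_i)$, we have $\eta(x_i)=\eta(u_i')$ for some $u'_i$ obtained from $u_i$ by erasing ticks. Thus $u'_1u'_2\cdots\in L_\varphi$, and so $x_1x_2\cdots\in L_\varphi$.

Let $b^{[k]}$ be the word spelled by $b$ with $\flat$ after each sub-block of level $k$, and define $\tp(b)=(Z(b^{[k]}))_{k\ge1}$. The word $b^{[k+1]}$ is obtained from $b^{[k]}$ by erasing ticks. So the type of an $i$-block is a non-increasing sequence of subsets of $M$ that is constant from index $i+1$ on. Such sequences form a monoid $M_i$. Each element of $M$ belongs to an initial segment of the first $i+1$ components, so $|M_i|\le(i+2)^m$.

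Item~1 holds as before. Since a trace determines its play, a scaffold $\bar b$ is $k$-bad exactly when $b_1^{[k]}b_2^{[k]}\cdots\in L_\alpha$ and $b_1^{[k+1]}b_2^{[k+1]}\cdots\notin L_\gamma$. We have shown that both conditions depend only on the types, which proves Item~2.
\end{proof}

\para{Speeding up one block.}
Let $m_i$ be the bound on $|M_i|$ from Lemma~\ref{lem:types}, that is, $m^{i+1}$ or $(i+2)^m$. For $j\ge1$ put
\[
R_j=(j+1)^2\,m_{j-1},
\]
and let $n_j\ge R_j$ be integers, to be chosen later. A block is
\begin{itemize}
\item \emph{slow} if each of its sub-blocks of level $j\ge1$ has exactly $n_j$ children;
\item \emph{fast} if each of its sub-blocks of level $j\ge1$ has between $R_j$ and $R_j+m_{j-1}$ children.
\end{itemize}
Let $N_i=n_1\cdots n_i$ and $\ell_i=R_1\cdots R_i$, with $N_0=\ell_0=1$. Slow $i$-blocks correspond one-to-one to words of length $N_i$. The length of a fast $i$-block lies between $\ell_i$ and $2\ell_i$, because
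\[
\prod_{j\ge1}\bigl(1+(j+1)^{-2}\bigr)\le\prod_{j\ge1}\bigl(1-(j+1)^{-2}\bigr)^{-1}=2 .
\]

A strategy \emph{enforces $T\subseteq M_i$ slowly} if every infinite word consistent with it has a prefix spelled by a slow $i$-block whose type is in $T$. It \emph{enforces $T$ quickly} if the same holds with fast $i$-blocks. In the latter case, \Pone{} can recognize the first such prefix when it occurs, fix a suitable fast block that spells it, and then start another strategy.

\begin{lemma}\label{lem:speed}
If a set $T\subseteq M_i$ can be enforced slowly, then it can be enforced quickly.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$ the two notions coincide. Assume the claim for $i$, and let $\tau$ enforce $T\subseteq M_{i+1}$ slowly. For $X\subseteq M_i$ define
\[
\pre(X)=\{x\in M_i\mid xU\subseteq X\text{ for some }U\subseteq M_i\text{ that can be enforced slowly}\}.
\]
This operator is monotone. By the induction hypothesis, if $x\in\pre(X)$, then \Pone{} can produce a fast $i$-block $b$ with $x\cdot\tp(b)\in X$.

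Let $X_0\subseteq M_i$ be the set of products $\tp(b_1)\cdots\tp(b_r)$, where $(b_1,\ldots,b_r)$ ranges over the $(i+1)$-blocks with type in $T$. By Item~1 of Lemma~\ref{lem:types}, every $(i+1)$-block whose product lies in $X_0$ has its type in $T$. Let $X_{s+1}=X_s\cup\pre(X_s)$. This chain is stationary from $s=m_i$ on, so its limit $X_*=X_{m_i}$ satisfies $\pre(X_*)\subseteq X_*$.

Put $n=n_{i+1}$. For $0\le r\le n$, let $Y_r$ be the set of products $\tp(c_1)\cdots\tp(c_r)$ over all slow $i$-blocks $c_1,\ldots,c_r$ that together spell a word consistent with $\tau$. Then $Y_0=\{1\}$ and $Y_n\subseteq X_0$. Moreover,
\[
Y_r\subseteq\pre(Y_{r+1})\qquad\text{for } r<n.
\]
Indeed, let $x\in Y_r$ come from the word $u$. The strategy $u'\mapsto\tau(uu')$ slowly enforces the set $U$ of types of the slow $i$-blocks that are consistent with it, and $xU\subseteq Y_{r+1}$. By downward induction on $r$, we get $Y_r\subseteq X_*$ for all $r$.

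Now \Pone{} produces fast $i$-blocks one after another and keeps the product of their types. With the first $R_{i+1}\le n$ blocks, he moves this product through $Y_1,Y_2,\ldots,Y_{R_{i+1}}$. It then lies in $X_*=X_{m_i}$. As long as it lies in $X_{s+1}\setminus X_s$ for some $s$, he uses one more block to move it into $X_s$. After at most $m_i$ such blocks it lies in $X_0$. The blocks produced are the children of a fast $(i+1)$-block with type in $T$.
\end{proof}

The first phase in this proof keeps the real blocks from being too short, which is needed to make use of the assumption. The second phase keeps them from being too long, which is needed to meet the guarantee.

\para{The new controller.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma$ be $f$-adaptive. Choose the integers $n_j\ge R_j$ one after another so that
\[
N_{k+1}\ge f(4N_k)\qquad\text{for all }k\ge1.
\]
The new controller $\sigma'$ plays in stages $i=1,2,\ldots$. Before stage $i$, it has stored slow blocks $c_1,\ldots,c_{i-1}$ that spell a word $u$ consistent with $\sigma$. Let $T$ be the set of types of the slow $i$-blocks that extend $u$ consistently with $\sigma$. The strategy $u'\mapsto\sigma(uu')$ enforces $T$ slowly. By Lemma~\ref{lem:speed}, $\sigma'$ can play so that the next part of the real trace is spelled by a fast $i$-block $b_i$ with $\tp(b_i)\in T$. It then stores a slow $i$-block $c_i$ of the same type that extends $u$ consistently with $\sigma$. This ends the stage.

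Let $\pi$ be a play consistent with $\sigma'$. We obtain scaffolds $\bar b$ and $\bar c$ with equal types, such that $w(\bar b)$ is the trace of $\pi$ and $w(\bar c)$ is consistent with $\sigma$. Fix $k\ge1$.

Consecutive elements of $S_k(\bar c)$ differ by $N_k$, and the first element is $N_1+\cdots+N_k\le2N_k$. So this set is $N_k$-sparse and $2N_k$-dense, and the same holds with $k+1$ in place of $k$. Lemma~\ref{lem:ticks} gives
\[
\alpha[S_k(\bar c)]\subseteq\alpha(4N_k)
\qquad\text{and}\qquad
\gamma(f(4N_k))\subseteq\gamma(N_{k+1})\subseteq\gamma[S_{k+1}(\bar c)].
\]
Since $\sigma$ is $f$-adaptive, $\bar c$ is not $k$-bad. By Lemma~\ref{lem:types}, neither is $\bar b$.

Consecutive elements of $S_k(\bar b)$ differ by between $\ell_k$ and $2\ell_k$, and the first element is at most $2(\ell_1+\cdots+\ell_k)\le4\ell_k$. So this set is $\ell_k$-sparse and $4\ell_k$-dense, and again the same holds with $k+1$. Therefore
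\[
\pi\in\alpha(\ell_k)\implies\pi\in\alpha[S_k(\bar b)]\implies\pi\in\gamma[S_{k+1}(\bar b)]\implies\pi\in\gamma(8\ell_{k+1}).
\]

Given $\mu$, let $k\ge1$ be least with $\ell_k\ge\mu$, and set $g(\mu)=8\ell_{k+1}$. Then $\sigma'$ is $g$-adaptive. Since $\ell_{k-1}\le\mu$, we have
\[
g(\mu)\le 8R_kR_{k+1}\cdot\mu .
\]
In the general case $R_j\ge2^j$, so $k(k-1)/2\le\log\mu$, while $R_kR_{k+1}=2^{O(k)}$. This proves Item~1. Under perfect information $R_j\ge2$, so $k\le1+\log\mu$, while $R_kR_{k+1}$ is polynomial in $k$. This proves Item~2.
\end{proof}

\begin{remark}\label{rem:prompt}
The proof uses only two facts about window formulas: $\varphi(\lambda)$ grows with $\lambda$, and Lemma~\ref{lem:ticks} holds. Both are true for formulas of Prompt-LTL~\cite{KPV09} over the vertices of $G$. To define $\varphi[S]$, read the prompt eventuality $\mathbf{F_P}\,\psi$ at time $j$ as saying that $\psi$ holds at some time $j'\ge j$ such that $(j,j']$ contains at most one tick. Since $\mathbf{F_P}$ occurs only positively, the lemma follows by induction on the formula. So Theorem~\ref{thm:upper} also holds when $\alpha$ and $\gamma$ are Prompt-LTL formulas.
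\end{remark}

\section{Lower bounds}\label{sec:lower}

\para{Overview.}
We now fix the contract
\begin{equation}\label{eq:contract}
\alpha=\DWP(\cdot,p_0),\qquad\gamma=\DWP(\cdot,p_1)\vee\DWP(\cdot,p_2),
\end{equation}
where $p_0,p_1,p_2$ take values in $\{0,1\}$. For such priorities the WP and PR objectives coincide, so the results apply to both approaches.

\begin{theorem}\label{thm:lower}
Consider game structures with partial observation and the contract~\eqref{eq:contract}.
\begin{enumerate}
\item It is undecidable whether a time-adaptive controller exists.
\item For every $c>0$ there is a game that has a time-adaptive controller, and in which every $f$-adaptive controller satisfies $f(\mu)>\mu\cdot2^{c\sqrt{\log\mu}}$ for infinitely many $\mu$.
\end{enumerate}
Both items hold already for games in which, for every $\mu$, some controller depending on $\mu$ ensures that all its plays in $\alpha(\mu)$ lie in $\gamma(2\mu+2)$.
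\end{theorem}

For $e\in\{0,1,2\}$, let the \emph{width} $\wid_e(\pi)\in\mathbb{N}\cup\{\infty\}$ be the supremum of the numbers of consecutive vertices of $\pi$ on which $p_e$ equals $1$. Then $\pi\in\DWP(\lambda,p_e)$ if and only if $\wid_e(\pi)<\lambda$. So a controller is $f$-adaptive if and only if all its plays satisfy, for all $\mu$,
\begin{equation}\label{eq:width}
\wid_0<\mu\implies\min(\wid_1,\wid_2)<f(\mu).
\end{equation}

In our games, \Ptwo{} displays a computation of a rewriting system, holding each letter for as long as he likes. The controller has to stop the display. He can do so safely by pointing at a letter that was not present, at the same time offset, in the previous configuration. If \Ptwo{} gives each letter its own time scale and makes no mistake, then stopping is never safe.

\subsection{From rewriting systems to games}

\para{Rewriting systems.}
A \emph{rewriting system} over a finite alphabet $\Gamma$ is a nonempty regular language $K\subseteq(\Gamma\times\Gamma)^+$. Its words are called \emph{steps}. The step $(x_1,y_1)\cdots(x_n,y_n)$ has \emph{source} $x_1\cdots x_n$ and \emph{target} $y_1\cdots y_n$.

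A sequence of steps is a \emph{perfect derivation} if the source of each step after the first equals the target of the previous one. It is a \emph{lossy derivation} if that source is a subsequence of that target. The system \emph{terminates} if it has no infinite perfect derivation. In that case it has no infinite lossy derivation either. Indeed, lengths do not increase along a lossy derivation, and once they are constant the derivation is perfect.

We always assume that \emph{adjacent letters of a source are different}. This can be arranged by tagging each letter of each source and target with the parity of its position, which does not affect perfect derivations.

\para{Passes and segments.}
We refer to the elements of $\Gamma\times\Gamma$ as \emph{pairs}. A \emph{pass} for the step $z_1\cdots z_n\in K$ is a word
\[
\$\,z_1^{d_1}\cdots z_n^{d_n}\qquad\text{with }d_1,\ldots,d_n\ge1.
\]
Its \emph{segments} are its maximal factors consisting of one repeated pair. By our assumption, these are the factors $z_i^{d_i}$. The $t$-th pair after the symbol $\$$ has \emph{offset} $t$. For a segment $I$, let $|I|$ be its length and let $\st(I)$ be the number of pairs before it in its pass. Thus $I$ occupies the offsets $\st(I)+1,\ldots,\st(I)+|I|$. We use the same terms for passes that are not yet complete.

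In a sequence of passes, a segment $I$ \emph{matches} a segment $J$ if $I$ lies in the pass just before that of $J$, and the second component of the pair of $I$ equals the first component of the pair of $J$. A segment $J$ is \emph{supported} if it shares an offset with some segment that matches it.

\begin{lemma}\label{lem:support}
Consider two consecutive passes.
\begin{enumerate}
\item If a segment $J$ of the second pass is not supported and $I$ matches $J$, then
\[\min(|I|,|J|)\le\max(\st(I),\st(J)).\]
\item If the second pass is complete and all its segments are supported, then the source of the second step is a subsequence of the target of the first.
\end{enumerate}
\end{lemma}

\begin{proof}
In Item~1, the offsets of $I$ and $J$ are disjoint intervals. So $\st(I)+|I|\le\st(J)$ or $\st(J)+|J|\le\st(I)$.

For Item~2, let the $i$-th segment of the second pass share the offset $t_i$ with a matching segment, say the $h(i)$-th of the first pass. The offsets $t_i$ increase, so $h$ is non-decreasing. Adjacent letters of the source differ, so $h(i)\ne h(i+1)$. Hence $h$ is increasing, and it is the required embedding.
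\end{proof}

\para{The game $G_K$.}
We first describe what \Pone{} observes. In each step, \Ptwo{} displays one symbol. The displayed word must remain a prefix of a word of the form
\[
\circ^{D}\;P_1\,P_2\,P_3\cdots,
\]
where $D\ge0$ and each $P_t$ is a pass for some step of $K$. This restriction is checked by a finite automaton, and it always leaves \Ptwo{} a move. It does not relate the passes to one another. We call $\circ^D$ the \emph{announcement}. Note that \Ptwo{} may prolong the announcement, or a pass, forever.

After seeing each symbol, \Pone{} picks one of three actions.
\begin{itemize}
\item The action \textsf{wait} lets the display continue.
\item The action \textsf{abort} stops the display. It is effective from the first $\$$ on.
\item The action \textsf{challenge} also stops the display. It is effective when the current symbol is the first one after a segment $J$ that is not in the first pass. We then say that $J$ is challenged.
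\end{itemize}
An action that is not effective acts as \textsf{wait}. When the display stops, the play moves to one of three sinks. Their priorities $(p_0,p_1,p_2)$ are
\[
\mathsf{ok}\colon(0,0,0),\qquad\mathsf{late}\colon(0,0,1),\qquad\mathsf{void}\colon(1,0,0).
\]
A play that reaches $\mathsf{void}$ has $\wid_0=\infty$, so it satisfies~\eqref{eq:width}.

With his first move, \Ptwo{} secretly chooses one of two modes. The mode determines the priorities of the vertices that display the symbols. All priorities not mentioned below are $0$.

\begin{description}
\item[Timer mode.] We have $p_0=1$ on all pairs, $p_1=1$ on all symbols, and $p_2=1$ on all symbols from the first $\$$ on. A challenge leads to $\mathsf{ok}$, and an abort leads to $\mathsf{late}$.

\item[Probe mode.] Player \Ptwo{} secretly selects a pass, a segment $I$ in it, and a segment $J$ of the next pass such that $I$ matches $J$. He selects the pass when he displays its $\$$, and each segment when he displays its first pair. In each of the two passes, $p_0=1$ on the pairs displayed before the segment is selected. Moreover, $p_1=1$ on $I$ and $p_2=1$ on $J$.

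If \Pone{} challenges $J$, the play moves to $\mathsf{ok}$. It moves to $\mathsf{void}$ if \Pone{} stops the display in any other way, if he does not challenge $J$ when it ends, or if one of the two passes ends before its segment is selected.
\end{description}
A play that reaches $\mathsf{ok}$ in probe mode therefore has
\begin{equation}\label{eq:probe}
\wid_0=\max(\st(I),\st(J)),\qquad\wid_1=|I|,\qquad\wid_2=|J|.
\end{equation}

Apart from the initial vertex and the sinks, a vertex of $G_K$ stores the displayed symbol, the state of the checking automaton, the set of effective actions, and the mode. In probe mode it also stores the progress of the selection and the pair of $I$. Its observation is the displayed symbol alone. So $G_K$ is finite and can be computed from an automaton for $K$.

\para{Controllers for $G_K$.}
When $\mu$ is known, the game is easy, whatever $K$ is.

\begin{lemma}\label{lem:known}
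For every $K$ and $\mu$, some controller for $G_K$ ensures that all its plays in $\alpha(\mu)$ lie in $\gamma(2\mu+2)$.
\end{lemma}

\begin{proof}
The controller aborts as soon as the current pass contains $\mu$ pairs, and otherwise challenges at the first opportunity. If the announcement is infinite, then $\wid_2=0$. Otherwise the play reaches a sink. In $\mathsf{void}$ and in $\mathsf{late}$ we have $\wid_0\ge\mu$. If the sink is $\mathsf{ok}$, then at most $2\mu+1$ symbols were displayed from the first $\$$ on, so $\wid_2\le2\mu+1$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $K$ terminates, then $G_K$ has a time-adaptive controller.
\end{lemma}

\begin{proof}
The controller remembers the length $D$ of the announcement. He aborts as soon as the current pass contains more than $D$ pairs. Otherwise, he challenges whenever a segment outside the first pass has just ended and is not supported.

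If the announcement is infinite, then $\wid_2=0$ and~\eqref{eq:width} holds. So assume that it is finite. Then the play reaches a sink. Otherwise there would be infinitely many complete passes, with all segments after the first pass supported, and Lemma~\ref{lem:support} would give an infinite lossy derivation.

No step occurs twice in a lossy derivation, since repeating the part in between would give an infinite one. Hence there is a finite bound $T(\mu)$ on the number of steps in a lossy derivation whose steps have length less than $\mu$. We prove~\eqref{eq:width} for $f(\mu)=(T(\mu)+3)\mu$. Let $\wid_0<\mu$, so that the sink is not $\mathsf{void}$.

In probe mode, the selected segment $J$ was challenged, so it is not supported. Lemma~\ref{lem:support} and~\eqref{eq:probe} give $\min(\wid_1,\wid_2)\le\wid_0<\mu$.

In timer mode, every pass, including the last one, has fewer than $\mu$ pairs. Suppose that $q$ symbols $\$$ were displayed. The controller waited at the end of every segment of the first $q-2$ passes, so the steps of these passes form a lossy derivation. Hence $q\le T(\mu)+2$. At most $q\mu$ symbols were displayed from the first $\$$ on. After a challenge, $\wid_2\le q\mu<f(\mu)$. After an abort, $D<\wid_0<\mu$, and so $\wid_1\le D+q\mu<f(\mu)$.
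\end{proof}

The next lemma shows that a time-adaptive controller has to let every perfect derivation run to its end, provided that its letters are given suitable time scales.

\begin{lemma}\label{lem:force}
Let $\sigma$ be an $f$-adaptive controller for $G_K$. Define $\mu_0=1$ and $\mu_i=\mu_{i-1}+f(\mu_{i-1})$. If $K$ has a perfect derivation of $r\ge1$ steps of length $n$, then $f(\mu_n)>r\mu_n$.
\end{lemma}

\begin{proof}
Let \Ptwo{} make an announcement of length $D=f(\mu_n)$ and then display the $r$ steps. In each pass he gives the $i$-th segment the length $f(\mu_{i-1})$. Afterwards he repeats the last pass forever. The $i$-th segment $I$ of a pass then has $\st(I)=\mu_{i-1}-1$. Each pass has $\mu_n-1$ pairs, and so $\mu_n$ symbols. Whether, when and how $\sigma$ stops this display depends only on the displayed word, and not on the secret choices of \Ptwo.

We claim that $\sigma$ challenges no segment of the first $r$ passes. Suppose that it challenges the $i$-th segment $J$ of pass $t$, where $2\le t\le r$. Since the derivation is perfect, the $i$-th segment $I$ of pass $t-1$ matches $J$. The play in probe mode that selects $I$ and $J$ is consistent with $\sigma$ and reaches $\mathsf{ok}$. By~\eqref{eq:probe}, it has $\wid_0<\mu_{i-1}$ and $\wid_1=\wid_2=f(\mu_{i-1})$. This contradicts~\eqref{eq:width}.

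Now consider the play in timer mode with the same display. It has $\wid_0<\mu_n$. The controller does not abort, since that would give $\wid_1\ge D=f(\mu_n)$ and $\wid_2=\infty$. Hence the first $r$ passes are displayed in full, and both $\wid_1$ and $\wid_2$ are at least $r\mu_n$. By~\eqref{eq:width}, $r\mu_n<f(\mu_n)$.
\end{proof}

\subsection{Undecidability and growth of the windows}

\para{Lower bound on complexity.}
The following fact is standard. We include a proof for completeness.

\begin{lemma}\label{lem:termination}
It is undecidable whether a rewriting system terminates.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine with a one-way infinite tape. A word of length $n$ represents a configuration on the first $n$ cells, together with one extra bit per cell. The system has two kinds of steps. An \emph{ordinary} step performs a transition within the $n$ cells and changes one extra bit from $1$ to $0$. A \emph{restart} replaces a halting configuration by the initial configuration on the blank tape, and sets all extra bits to $1$. These steps form a nonempty regular language.

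If the machine halts on the blank tape, then for large $n$ its computation can be repeated forever. Conversely, an infinite perfect derivation contains infinitely many restarts, and between two consecutive ones it performs a halting computation from the blank tape.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, Item 1]
If $K$ terminates, then $G_K$ has a time-adaptive controller by Lemma~\ref{lem:complete}. Otherwise, $K$ has an infinite perfect derivation, whose steps all have the same length $n$. By Lemma~\ref{lem:force}, an $f$-adaptive controller would satisfy $f(\mu_n)>r\mu_n$ for every $r$, which is impossible. The claim follows from Lemma~\ref{lem:termination}.
\end{proof}

\para{Lower bound on the window size.}
We apply the same construction to a counter.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, Item 2]
Fix an integer $q>c^2/2$. Let the steps of $K$ add $1$, without overflow, to a number written in base $2^q$ with any fixed number of digits. This language is regular and the system terminates, so $G_K$ has a time-adaptive controller. For each $n\ge1$ there is a perfect derivation of $2^{qn}-1$ steps of length $n$.

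Take an $f$-adaptive controller and the numbers $\mu_n$ of Lemma~\ref{lem:force}. That lemma gives $\mu_{n+1}=\mu_n+f(\mu_n)>2^{qn}\mu_n$. Writing $a_n=\log\mu_n$, we obtain
\begin{equation}\label{eq:growth}
a_{n+1}-a_n>qn .
\end{equation}
Suppose that $f(\mu)\le\mu\cdot2^{c\sqrt{\log\mu}}$ for all large $\mu$. Then $a_{n+1}-a_n\le c\sqrt{a_n}+1$ for all large $n$. Since $a_n$ tends to infinity,
\[
\sqrt{a_{n+1}}-\sqrt{a_n}\le\frac{a_{n+1}-a_n}{2\sqrt{a_n}}\le\frac c2+o(1).
\]
Summing gives $\sqrt{a_n}\le(c/2+o(1))\,n$, and hence $a_{n+1}-a_n\le(c^2/2+o(1))\,n$. This contradicts~\eqref{eq:growth}.
\end{proof}

All games in these two proofs have the form $G_K$. The last sentence of Theorem~\ref{thm:lower} therefore follows from Lemma~\ref{lem:known}.

\subsection{Games with $\omega BS$-regular winning conditions}

An \emph{$\omega BS$-automaton}~\cite{BC17} is a nondeterministic finite automaton on infinite words with counters that can be incremented and reset. Each counter has type $B$ or type $S$. A run is accepting if every counter is reset infinitely often, the values of each $B$-counter at its resets are bounded, and those of each $S$-counter tend to infinity. The recognized languages are called \emph{$\omega BS$-regular}. They include the $\omega$-regular languages and are effectively closed under union~\cite{BC17}.

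The nondeterminism of such an automaton can take the place of the secret choices of \Ptwo.

\begin{theorem}\label{thm:bs}
Given a finite turn-based game with perfect information, and an $\omega BS$-automaton recognizing the plays won by one of the players, it is undecidable whether that player has a winning strategy.
\end{theorem}

\begin{proof}
Given a rewriting system $K$, we keep only the visible part of $G_K$, without the announcement and without \textsf{abort}. After a challenge, the game does not stop: \Ptwo{} begins again with a first pass. The parts of the play between these new beginnings are called \emph{rounds}. Player \Ptwo{} wins a play if one of the following holds.
\begin{itemize}
\item[(a)] There are infinitely many symbols $\$$ and finitely many challenges.
\item[(b)] There are challenged segments $J_1,J_2,\ldots$, in increasing rounds, and segments $I_t$ matching $J_t$, such that the numbers $\st(I_t)$ and $\st(J_t)$ are bounded while $|I_t|$ and $|J_t|$ tend to infinity.
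\end{itemize}
Condition (a) is $\omega$-regular. For (b), an automaton guesses the segments as in probe mode and checks that each $J_t$ is challenged. It measures $\st(I_t)$ and $\st(J_t)$ with a $B$-counter, and $|I_t|$ and $|J_t|$ with an $S$-counter. So the objective of \Ptwo{} is $\omega BS$-regular.

Suppose that $K$ terminates. Let \Pone{} challenge exactly the unsupported segments outside the first pass of a round. By Item~2 of Lemma~\ref{lem:support}, no round has infinitely many passes, so (a) fails. By Item~1 of that lemma, (b) fails. Hence \Pone{} has a winning strategy.

Suppose now that $K$ has an infinite perfect derivation, with steps of length $n$. Player \Ptwo{} fixes an enumeration of $\Npos^n$. In each round he takes the next vector $(d_1,\ldots,d_n)$ and displays the derivation with these segment lengths. If some round never ends, he wins by (a).

Otherwise, every round has a challenged segment $J$. The segment $I$ with the same index in the previous pass matches $J$, and satisfies $\st(I)=\st(J)$ and $|I|=|J|$. So (b) holds as soon as there is an $s$ for which the challenged segments with $\st(J)=s$ have unbounded lengths.

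Assume that there is no such $s$, and let $F(s)\in\mathbb{N}$ bound the lengths of the challenged segments with $\st(J)=s$. Define a vector recursively by
\[
d_i=F(d_1+\cdots+d_{i-1})+1 .
\]
This vector is used in some round. In that round, every segment $J$ has $|J|>F(\st(J))$, so none of them is challenged. This is a contradiction.

Thus \Ptwo{} has a winning strategy if and only if $K$ does not terminate, and Lemma~\ref{lem:termination} completes the proof.
\end{proof}

\end{document}
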